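\documentclass[smallextended]{svjour3}
\usepackage{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks[4]

\begin{document}

\title{When nonmonotone gradient methods keep pace with the gradient flow on convex quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nonmonotone gradient methods and the gradient flow}
\institute{}
\maketitle

\begin{abstract}
Existing rates for Barzilai--Borwein (BB) and related nonmonotone gradient methods on quadratics need a positive smallest eigenvalue. We remove this assumption by comparing a method with the gradient flow on the same problem. We consider convex quadratics that have a minimizer, in finite or infinite dimension, and stepsizes not exceeding a $\psi$-weighted inverse Rayleigh quotient of one of the last $m$ gradients. Progress is measured in a norm with spectral weight $w$, and time by the sum of the stepsizes. If $w/\psi$ is nonincreasing, the best iterate is within a factor $6$ of the flow, up to a time lag of $O(m)$ longest steps. If $\lambda^{2m-1}w/\psi$ is nonincreasing, every iterate is within a factor depending only on $m$. When $w/\psi$ satisfies a doubling condition, both hypotheses are necessary up to a bounded factor. In particular, the BB, cyclic and adaptive methods, started with a step between the reciprocal Hessian norm and the Cauchy step, have an $O(1/k)$ best-iterate rate free of the dimension and the condition number. Moreover, the short BB method converges on all these problems, whereas the long BB method can have unbounded iterates on $\ell^2$.
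\end{abstract}

\section{Introduction}\label{intro}
Consider the convex quadratic problem
\begin{equation}\label{prob}
\min_{x\in\mathcal H} f(x)=\frac12\langle x,Ax\rangle-\langle b,x\rangle,
\end{equation}
where $\mathcal H$ is $\mathbb R^n$ or any real Hilbert space, $A$ is self-adjoint with $0\preceq A\preceq LI$, and $b$ lies in the range of $A$. A gradient method has the form
\begin{equation}\label{gm}
x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k),\quad \alpha_k>0,
\end{equation}
and stops if $g_k=0$. We write $x^*$ for the minimizer nearest to $x_0$ and put $e_k=x_k-x^*$.

The steepest descent (SD) and minimal gradient (MG) stepsizes \cite{cauchy,daiyuan},
\[
\alpha_k^{SD}=\frac{\langle g_k,g_k\rangle}{\langle g_k,Ag_k\rangle},\qquad
\alpha_k^{MG}=\frac{\langle g_k,Ag_k\rangle}{\langle g_k,A^2g_k\rangle},
\]
give monotone methods. The SD method converges linearly when the spectrum of $A$ lies in $[\lambda_1,L]$ with $\lambda_1>0$, at a rate governed by $\kappa=L/\lambda_1$. It also has guarantees that do not involve $\kappa$, such as $f(x_k)-f(x^*)=O(L\|e_0\|^2/k)$, and its theory extends to singular operators with nonclosed range \cite{kammerer}.

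Barzilai and Borwein (BB) \cite{bb} use the same quotients one iteration late:
\[
\alpha_k^{BB1}=\alpha_{k-1}^{SD},\qquad \alpha_k^{BB2}=\alpha_{k-1}^{MG}.
\]
These methods are nonmonotone and usually much faster. They have led to many retarded, cyclic and adaptive rules \cite{cbb,sdc,abbmin,gmr,abb}. For strictly convex quadratics, Raydan \cite{raydan} proved convergence of BB1, and Dai and Liao \cite{dailiao} proved $R$-linear convergence. Dai \cite{dai} extended the latter result to all stepsizes with his Property A, and Azmi and Kunisch \cite{azmi} treated uniformly positive operators on Hilbert spaces. Explicit factors such as $1-1/\kappa$ were found by Li and Sun \cite{lisun} and by Huang \cite{huang}. Recently, Yang and Yuan \cite{yy1} showed that the worst asymptotic factor of either BB method is exactly $(\kappa-1)/(\kappa+1)$. They also built a Lyapunov function from the two extreme eigencomponents \cite{yy2}.

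Our starting point is Property B of Li and Huang \cite{lihuang}. Call a positive continuous function on $(0,L]$ a \emph{weight}. We use the property in the following form.

\medskip
\noindent\textbf{Property B$(\psi,m)$:} Let $\psi$ be a weight and $m\geqslant1$ an integer. For every $k\geqslant0$ there is an integer $v(k)$ with $\max\{k-m+1,0\}\leqslant v(k)\leqslant k$ and
\begin{equation}\label{B}
0<\alpha_k\leqslant\frac{\langle g_{v(k)},\psi(A)g_{v(k)}\rangle}{\langle g_{v(k)},A\psi(A)g_{v(k)}\rangle}.
\end{equation}

Provided that $\alpha_0\leqslant\alpha_0^{SD}$, the two BB methods and the rules of \cite{cbb,sdc,abbmin,gmr,abb} have this property with $\psi=1$. For $n\times n$ matrices with $\lambda_1>0$, analytic $\psi$ and $\alpha_k\geqslant1/M_1$, Li and Huang proved the componentwise bounds $|g_k^{(i)}|\leqslant C_i(1-\lambda_1/M_1)^k$. They asked whether more can be said about the gradient norm or the objective value. They also noted that their bounds do not show whether one weight $\psi$ is better than another.

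The theory of nonmonotone methods is thus still far behind that of monotone ones. The constants $C_i$ can grow exponentially with $n$, and the constants in \cite{yy1} depend on $A$ and are not explicit. None of the above rates says anything as $\lambda_1\to0$. The sublinear rates that we know for BB-type methods, such as those in \cite{adabb}, are proved for modified stepsizes. Finally, a factor such as $1-\lambda_1/M_1$ gives no credit for the long steps that make these methods fast.

We address these points by comparing \eqref{gm} with the gradient flow $\dot x=-\nabla f(x)$, $x(0)=x_0$, whose gradient is $g(t)=e^{-tA}g_0$. For a weight $w$ put
\[
\|g\|_w^2=\langle g,w(A)g\rangle,\qquad T_K=\sum_{j<K}\alpha_j,\qquad \bar\alpha_K=\max_{j<K}\alpha_j .
\]
For $w=\lambda^{-2},\lambda^{-1},1$, the number $\|g_k\|_w^2$ equals $\|e_k\|^2$, $2(f(x_k)-f(x^*))$ and $\|g_k\|^2$, respectively. Under Property B$(\psi,m)$ we prove the following.
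\begin{enumerate}
\item If $w/\psi$ is nonincreasing, then $\min_{k<K}\|g_k\|_w\leqslant6\|g(\tau_K)\|_w$, where $\tau_K$ is at least $T_K-400m\bar\alpha_K$ and at least $T_K/(1600m)$ (Theorem \ref{best}). The hypothesis does not involve $m$. For $\psi=1$ it covers the error, the objective value and the gradient norm.
\item If $\lambda^{2m-1}w/\psi$ is nonincreasing, then $\|g_K\|_w\leqslant C_m\|g(T_K)\|_w$ for all $K$, with $C_m$ depending only on $m$ (Theorem \ref{last}). Each step of delay is therefore paid for by two powers of $A$ in $\psi$.
\item If $w/\psi$ satisfies a doubling condition, as all powers do, both hypotheses are necessary up to a bounded factor (Theorem \ref{nec}).
\item Let $\psi=\lambda^\rho$ with $\rho\geqslant0$. All stepsize sequences with the property and with $T_K\to\infty$ give convergent iterates on all problems \eqref{prob} if and only if $\rho\geqslant2m-3$ (Theorem \ref{conv}). The BB2 method lies exactly on this threshold. The BB1 method lies below it, and it diverges on a compact problem in $\ell^2$ (Theorem \ref{bb1}).
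\end{enumerate}

The induction from small to large eigenvalues in our first proof comes from \cite{dailiao,raydan}. Its quantitative form follows \cite{lisun,lihuang}, and spectral bands were used in \cite{azmi}. The new point is that bands of geometrically growing width can all be cleared in a finite amount of flow time. The clock $T_K$ is the absolute slope at zero of the residual polynomial. It is a classical tool for conjugate gradients \cite{hanke}, which have also been compared with the gradient flow \cite{hucker}.

Section \ref{main} contains the theorems and their proofs. Section \ref{disc} discusses their meaning and their limits.

\section{Main results}\label{main}
Let $\nu_k$ be the spectral measure of $g_k$. It is carried by $(0,L]$, and for a diagonal $A$ it puts the mass $(g_k^{(i)})^2$ at the $i$-th eigenvalue. We always assume that $\|g_0\|_\psi$ and $\|g_0\|_w$ are finite. This is automatic in $\mathbb R^n$ and for the weights $\lambda^\rho$ with $\rho\geqslant-2$. Set $d\mu_k=w\,d\nu_k$ and $N_k=\|g_k\|_w^2=\int d\mu_k$. Then
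\[
d\mu_{k+1}=(1-\alpha_k\lambda)^2d\mu_k,\qquad \|g(t)\|_w^2=\int e^{-2t\lambda}d\mu_0 .
\]

Property B enters through the following form of Chebyshev's integral inequality.

\begin{lemma}\label{cheb}
Suppose that Property B$(\psi,m)$ holds. If $u\geqslant0$ is nonincreasing on $(0,L]$ and $u\psi$ is $\nu_{v(j)}$-integrable, then
$\int(1-\alpha_j\lambda)\,u\psi\,d\nu_{v(j)}\geqslant0$.
\end{lemma}
\begin{proof}
If $\alpha_jL\leqslant1$, the integrand is nonnegative. Otherwise
$(1-\alpha_j\lambda)u(\lambda)\geqslant(1-\alpha_j\lambda)u(1/\alpha_j)$ for all $\lambda$, and \eqref{B} says that $\int(1-\alpha_j\lambda)\psi\,d\nu_{v(j)}\geqslant0$. \qed
\end{proof}

We first bound the mass of $\mu_k$ band by band. Fix $K\geqslant1$ and consider only the steps $j<K$. By rescaling $\lambda$ and time we may assume that $\bar\alpha_K=1$. Put $r=10/9$ and, for $l\geqslant0$,
\[
\Lambda_l=\tfrac54r^l,\qquad I_l=(\Lambda_l,\Lambda_{l+1}],\qquad F_k(l)=\mu_k((0,\Lambda_l]).
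\]
The low part of the flow is
\[
\Gamma(t)=\int_{(0,\Lambda_0]}e^{-2t\lambda}d\mu_0\leqslant\|g(t)\|_w^2 .
\]
This function is nonincreasing and satisfies
\begin{equation}\label{Gam}
\Gamma(s)\leqslant e^{2\Lambda_0(t-s)}\Gamma(t),\qquad s\leqslant t .
\end{equation}
Call step $j$ \emph{$l$-long} if $\alpha_j>r^{-l-1}$. Since $|1-z|\leqslant e^{-z}$ on $[0,5/4]$, we have
\begin{equation}\label{short}
(1-\alpha_j\lambda)^2\leqslant e^{-2\alpha_j\lambda}
\end{equation}
for all $j$ when $\lambda\leqslant\Lambda_0$, and for all $j$ that are not $l$-long when $\lambda\leqslant\Lambda_{l+1}$. Finally, choose $j^*<K$ with $\alpha_{j^*}=1$ and put $k^*=v(j^*)$.

\begin{lemma}\label{band}
Suppose that Property B$(\psi,m)$ holds, $w/\psi$ is nonincreasing and $\bar\alpha_K=1$. Then
\begin{equation}\label{markov}
N_{v(j)}\leqslant9F_{v(j)}(l)\qquad\text{for every $l$-long step $j$}.
\end{equation}
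Moreover, $N_{k^*}\leqslant9\Gamma(T_{k^*})$, and for $k^*\leqslant k\leqslant K$ and $l\geqslant0$,
\begin{equation}\label{Dl}
F_k(l)\leqslant D_l\,\Gamma(T_k),\qquad D_l=10^l\,5^{2ml}\,r^{ml(l+1)} .
\end{equation}
\end{lemma}
\begin{proof}
Let $j$ be $l$-long, so that $\alpha_j\Lambda_l>9/8$. Lemma \ref{cheb} with $u=w/\psi$ gives
\[
\tfrac98\big(N_{v(j)}-F_{v(j)}(l)\big)\leqslant\int\alpha_j\lambda\,d\mu_{v(j)}\leqslant N_{v(j)},
\]
which is \eqref{markov}. By \eqref{short}, $F_k(0)\leqslant\Gamma(T_k)$ for all $k\leqslant K$. This proves \eqref{Dl} for $l=0$. Since $j^*$ is $0$-long, it also proves the bound on $N_{k^*}$.

Assume \eqref{Dl} for some $l$ and fix $k\in[k^*,K]$. If none of the steps $k^*,\dots,k-1$ is $l$-long, put $v=k^*$. Otherwise let $j$ be the last $l$-long one and put $v=\max\{v(j),k^*\}$. In both cases at most $m$ of the steps $v,\dots,k-1$ are $l$-long. Also
\[
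N_v\leqslant9D_l\Gamma(T_v),
\]
by the bound on $N_{k^*}$ if $v=k^*$, and by \eqref{markov} and the induction hypothesis if $v>k^*$.

Let $\lambda\in I_l$. A step $i$ that is not $l$-long has $|1-\alpha_i\lambda|\leqslant e^{-\alpha_i\Lambda_0}$. Since $e^{-5/4}>1/4$, every step has
$|1-\alpha_i\lambda|\leqslant\Lambda_{l+1}\leqslant5r^{l+1}e^{-\alpha_i\Lambda_0}$.
Together with \eqref{Gam}, this gives
\[
\mu_k(I_l)\leqslant(5r^{l+1})^{2m}e^{-2\Lambda_0(T_k-T_v)}N_v\leqslant9(5r^{l+1})^{2m}D_l\Gamma(T_k).
\]
Adding $F_k(l)$ and using $D_{l+1}=10(5r^{l+1})^{2m}D_l$, we obtain \eqref{Dl} for $l+1$. \qed
\end{proof}

The constants $D_l$ grow quickly. Our first theorem shows that they cost the best iterate only a bounded amount of time.

\begin{theorem}\label{best}
Let the gradient method \eqref{gm} be applied to \eqref{prob} with stepsizes having Property B$(\psi,m)$. If $w/\psi$ is nonincreasing, then for every $K\geqslant1$,
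\begin{equation}\label{bestineq}
\min_{0\leqslant k<K}\|g_k\|_w\leqslant6\,\|g(\tau_K)\|_w,
\end{equation}
where
\[
\tau_K=\max\{T_K-400m\bar\alpha_K,0\}+\frac{\bar\alpha_K}4\geqslant\frac{T_K}{1600m}.
\]
\end{theorem}
\begin{proof}
Normalize $\bar\alpha_K=1$ and put $t=\max\{T_K-400m,0\}$. Then $T_K\leqslant t+400m\leqslant1600m\tau_K$. By \eqref{Gam}, $\Gamma(t)\leqslant e^{5/8}\Gamma(\tau_K)\leqslant2\Gamma(\tau_K)$. So it suffices to find $k<K$ with $N_k\leqslant18\Gamma(t)$. If $t\leqslant T_{k^*}$, then $k=k^*$ works by Lemma \ref{band}.

Now let $t>T_{k^*}$, so that $t=T_K-400m$. Suppose, for a contradiction, that
\begin{equation}\label{contra}
N_k>18\Gamma(t)\qquad\text{for all }k<K .
\end{equation}
Define $t_0=t$ and
\[
t_{l+1}=t_l+r^{-l}\Big(m+1+\tfrac25\log\big(2^{l+1}D_{l+1}\big)\Big).
\]
Here $\log(2^{l+1}D_{l+1})=(l+1)(\log20+2m\log5)+m(l+1)(l+2)\log r$. The sums over $l\geqslant0$ of $r^{-l}$, $(l+1)r^{-l}$ and $(l+1)(l+2)r^{-l}$ are $10$, $100$ and $2000$. Hence
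\[
t_l-t\leqslant10(m+1)+40\log20+80m\log5+800m\log r<400m,
\]
and so $t_l<T_K$ for every $l$. We prove by induction on $l$ that
\begin{enumerate}
\item[(a)] $F_k(l)\leqslant(2-2^{-l})\Gamma(t)$ whenever $k\leqslant K$ and $T_k\geqslant t_l$;
\item[(b)] $\alpha_j\leqslant r^{-l}$ whenever $j<K$ and $T_{j+1}>t_l$.
\end{enumerate}
For $l=0$, these follow from $F_k(0)\leqslant\Gamma(T_k)$ and $\bar\alpha_K=1$. Assume both for some $l$.

Let $j$ be $l$-long. If $T_{v(j)}\geqslant t_l$, then (a) and \eqref{markov} give $N_{v(j)}\leqslant18\Gamma(t)$, against \eqref{contra}. Thus $T_{v(j)}<t_l$. There are at most $m$ steps $v(j),\dots,j$, and by (b) those that end after time $t_l$ have length at most $r^{-l}$. Therefore
\begin{equation}\label{ends}
T_{j+1}\leqslant s_l:=t_l+mr^{-l}\qquad\text{for every $l$-long step $j$}.
\end{equation}
Since $s_l<t_{l+1}$, this proves (b) for $l+1$.

Next let $T_k\geqslant t_{l+1}$, and let $i$ be the first index with $T_i\geqslant s_l$. Then $k^*<i\leqslant k$, and $T_i\leqslant s_l+r^{-l}$ by (b). By \eqref{ends}, none of the steps $i,\dots,k-1$ is $l$-long. From \eqref{short}, \eqref{Dl}, $2\Lambda_l=\frac52r^l$ and the definition of $t_{l+1}$ we get
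\[
\mu_k(I_l)\leqslant e^{-2\Lambda_l(T_k-T_i)}D_{l+1}\Gamma(t)\leqslant2^{-l-1}\Gamma(t).
\]
Adding this to (a) gives (a) for $l+1$, and the induction is complete.

As $T_K>t_l$ for all $l$, assertion (b) yields $\alpha_{K-1}\leqslant r^{-l}$ for all $l$. This contradicts $\alpha_{K-1}>0$. \qed
\end{proof}

Every upper bound for the flow in these norms now passes to the best iterate. The next corollary applies in particular to all stepsizes lying between $1/L$ and one of the last $m$ SD stepsizes.

\begin{corollary}\label{rates}
Suppose that Property B$(\psi,m)$ holds with a nondecreasing $\psi$, and that $\alpha_k\geqslant1/M_1$ for all $k$. There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item[(i)] For every $K\geqslant1$,
\[
\min_{k<K}\big(f(x_k)-f(x^*)\big)\leqslant\frac{CmM_1\|e_0\|^2}{K},\qquad
\min_{k<K}\|g_k\|\leqslant\frac{CmM_1\|e_0\|}{K}.
\]
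\item[(ii)] If $e_0=A^sz$ with $s>0$, then $\min_{k<K}\|e_k\|\leqslant6(CsmM_1/K)^s\|z\|$.
\item[(iii)] If $A\succeq\lambda_1I$ with $\lambda_1>0$, then $\min_{k<K}\|g_k\|\leqslant6e^{400m-\lambda_1T_K}\|g_0\|$. Hence, for $0<\varepsilon<1$, the test $\|g_k\|\leqslant\varepsilon\|g_0\|$ is met for some $k\leqslant(M_1/\lambda_1)(400m+\log(6/\varepsilon))$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{best} applies to $w=\lambda^{-2},\lambda^{-1},1$. For (i) and (ii), use $\tau_K\geqslant K/(1600mM_1)$ and $\sup_{\lambda>0}\lambda^se^{-\tau\lambda}=(s/(e\tau))^s$. For (iii), note that \eqref{B} implies $\bar\alpha_K\leqslant1/\lambda_1$. \qed
\end{proof}

The following example shows that the dependence on $m$ in Theorem \ref{best} has the right order, and that the last iterate needs a stronger hypothesis.

\medskip
\noindent\textbf{Example 1.} Let $A=\mathrm{diag}\{\lambda_1,\lambda_2\}$ with $\kappa=\lambda_2/\lambda_1\geqslant16$, and write $h=w/\psi$. Choose $g_0$ with
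\[
\psi(\lambda_1)(g_0^{(1)})^2=\kappa-2,\qquad\psi(\lambda_2)(g_0^{(2)})^2=1 .
\]
The quotient in \eqref{B} at $g_0$ equals $1/(2\lambda_1)$. Use it as the stepsize for the first $m$ steps. Then
\begin{equation}\label{ex}
\|g_0\|_w^2\leqslant\kappa h(\lambda_1)+h(\lambda_2),\qquad
\|g_k\|_w^2\geqslant(\kappa/4)^{2k}h(\lambda_2),\quad k\leqslant m .
\end{equation}
For $w=\psi=1$ we have $\|g_0\|^2=\kappa-1$, so that $\min_{k\leqslant m}\|g_k\|=\|g_0\|$. On the other hand, $\|g(\tau)\|\leqslant e^{-\tau/(2\bar\alpha_m)}\|g_0\|$. An inequality \eqref{bestineq} with any constant $C$ in place of $6$ therefore forces $\tau_m\leqslant2\bar\alpha_m\log C$, while $T_m=m\bar\alpha_m$. So neither the lag $O(m\bar\alpha_K)$ nor the fraction $1/m$ can be improved in order.
\medskip

We turn to the last iterate. Put
\[
\eta=\frac1{4m},\qquad\gamma=\frac{\eta^2}2,\qquad\Phi(z)=\max\{(1-z)^2,(1-\eta^2)z^2\}.
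\]
Step $j$ will be represented by three successive factors. It is the flow factor $e^{-\gamma\alpha_j\lambda}$ until iteration $v(j)$, then $\Phi(\alpha_j\lambda)$ while the step is pending, and $(1-\alpha_j\lambda)^2$ once it has been taken. The next lemma justifies the first change.

\begin{lemma}\label{swap}
Suppose that Property B$(\psi,m)$ holds and $\lambda^{2m-1}w/\psi$ is nonincreasing. Let $H(\lambda)=e^{-c_0\lambda}\prod_{i=1}^d\Phi(c_i\lambda)$, where $0\leqslant d\leqslant m-1$, $c_0\geqslant0$ and $c_1,\dots,c_d>0$. Then for every $j$,
\[
\int\Phi(\alpha_j\lambda)H\,d\mu_{v(j)}\leqslant\int e^{-\gamma\alpha_j\lambda}H\,d\mu_{v(j)} .
\]
\end{lemma}
\begin{proof}
Write $z=\alpha_j\lambda$. Define $\widehat H$ like $H$, with $\widehat\Phi(y)=\max\{(1-y)^2,y^2\}$ in place of $\Phi(y)$. The function $\widehat\Phi(y)/y^2$ is nonincreasing on $(0,\infty)$. Hence so are $\widehat H/\lambda^{2m-2}$ and $u=\lambda\widehat Hw/\psi$. Lemma \ref{cheb} gives
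\begin{equation}\label{cert}
\int z(1-z)\widehat H\,d\mu_{v(j)}\geqslant0 .
\end{equation}
Define $\xi=\xi(\lambda)$ by $(2-\eta)\widehat H=(2-\xi)H$. Since
\[
1\leqslant\widehat H/H\leqslant(1-\eta^2)^{-m}\leqslant(1-\eta/4)^{-1},
\]
we have $\eta/2\leqslant\xi\leqslant\eta$. After adding $2-\eta$ times \eqref{cert} to the left side of the claim, it remains to verify that
\[
\Phi(z)+(2-\xi)z(1-z)\leqslant1-\gamma z,\qquad z\geqslant0,
\]
because $1-\gamma z\leqslant e^{-\gamma z}$. For the branch $(1-z)^2$ of $\Phi$, the left side equals $1-\xi z-(1-\xi)z^2$, and $\xi\geqslant\gamma$. For the other branch, the inequality reads
\[
(1-\xi+\eta^2)z^2-(2-\xi+\gamma)z+1\geqslant0 .
\]
It holds because the discriminant is $(\xi-\gamma)^2+4\gamma-4\eta^2\leqslant-\eta^2$. \qed
\end{proof}

\begin{theorem}\label{last}
Let the gradient method \eqref{gm} be applied to \eqref{prob} with stepsizes having Property B$(\psi,m)$. If $\lambda^{2m-1}w/\psi$ is nonincreasing, then for every $K\geqslant1$,
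\begin{equation}\label{last1}
\|g_K\|_w\leqslant\Big\|g\Big(\frac{T_K}{64m^2}\Big)\Big\|_w
\end{equation}
and
\begin{equation}\label{last2}
\|g_K\|_w\leqslant C_m\|g(T_K)\|_w,
\end{equation}
where $C_m$ depends only on $m$.
\end{theorem}
\begin{proof}
All sums and products below are over steps $j<K$. For $0\leqslant k\leqslant K$ put
\[
S_k=\sum_{j:\,v(j)\geqslant k}\alpha_j,\qquad
V_k=\int e^{-\gamma S_k\lambda}\prod_{j:\,v(j)<k\leqslant j}\Phi(\alpha_j\lambda)\,d\mu_k .
\]
Then $V_K=N_K$ and $V_0=\|g(\gamma T_K/2)\|_w^2$. Since $(1-\alpha_k\lambda)^2\leqslant\Phi(\alpha_k\lambda)$,
\[
V_{k+1}\leqslant\int e^{-\gamma S_{k+1}\lambda}\prod_{j:\,v(j)\leqslant k\leqslant j}\Phi(\alpha_j\lambda)\,d\mu_k .
\]
This product has at most $m$ factors, as its indices lie in $[k,k+m-1]$. By Lemma \ref{swap}, we may replace the factors with $v(j)=k$ by $e^{-\gamma\alpha_j\lambda}$, one at a time, without decreasing the integral. The result is $V_k$. Thus $V_k$ is nonincreasing, and \eqref{last1} follows from $\gamma/2=1/(64m^2)$.

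For \eqref{last2}, normalize $\bar\alpha_K=1$. Lemma \ref{band} applies because $w/\psi$ is nonincreasing. Let $k$ be the largest index with $S_k\geqslant1$. Since $S_{k^*}\geqslant1$ and $S_K=0$, we have $k^*\leqslant k<K$. Also $T_K-T_k\leqslant S_{k+1}+m<m+1$. Using $\Phi(\alpha_j\lambda)\leqslant(1+\lambda)^2$ and \eqref{Dl}, we obtain
\begin{align*}
N_K\leqslant V_k&\leqslant\int(1+\lambda)^{2m}e^{-\gamma\lambda}d\mu_k\\
&\leqslant\Big((1+\Lambda_0)^{2m}+\sum_{l\geqslant0}(1+\Lambda_{l+1})^{2m}e^{-\gamma\Lambda_l}D_{l+1}\Big)\Gamma(T_k).
\end{align*}
The series depends only on $m$. It converges because $\Lambda_l$ grows geometrically and $\log D_l$ quadratically in $l$. Finally, $\Gamma(T_k)\leqslant e^{5(m+1)/2}\Gamma(T_K)$ by \eqref{Gam}. \qed
\end{proof}

\begin{corollary}\label{powers}
Suppose that Property B$(\lambda^\rho,m)$ holds. Then \eqref{last1} and \eqref{last2} hold
\begin{enumerate}
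\item[(i)] for the error, $w=\lambda^{-2}$, if $\rho\geqslant2m-3$;
\item[(ii)] for the objective value, $w=\lambda^{-1}$, if $\rho\geqslant2m-2$;
\item[(iii)] for the gradient norm, $w=1$, if $\rho\geqslant2m-1$.
\end{enumerate}
In case (ii), $f(x_K)-f(x^*)\leqslant6m^2\|e_0\|^2/T_K$ for every $K\geqslant1$.
\end{corollary}

The last bound follows from \eqref{last1} and $f(x(t))-f(x^*)\leqslant\|e_0\|^2/(4et)$. For $m=1$, the three thresholds $\rho=-1,0,1$ are the exact line searches for the error, the objective value and the gradient norm.

Next we show that the hypotheses of Theorems \ref{best} and \ref{last} are necessary. A weight $h$ is called \emph{almost decreasing} if $h(\lambda')\leqslant\Omega h(\lambda)$ for some constant $\Omega$ and all $\lambda\leqslant\lambda'\leqslant L$. It satisfies the \emph{doubling condition} if this is required only for $\lambda'\leqslant2\lambda$. By the \emph{retard method} we mean equality in \eqref{B} with $v(k)=\max\{k-m+1,0\}$. For $m=2$ it is BB1 when $\psi=1$ and BB2 when $\psi=\lambda$.

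\begin{theorem}\label{nec}
Fix $L$, $m$ and weights $w,\psi$ such that $h=w/\psi$ satisfies the doubling condition.
\begin{enumerate}
\item[(i)] The weight $h$ is almost decreasing if and only if there are $C,c>0$ such that $\min_{k\leqslant K}\|g_k\|_w\leqslant C\|g(cT_K)\|_w$ for all problems \eqref{prob}, all starting points, all stepsizes with Property B$(\psi,m)$ and all $K$.
\item[(ii)] The weight $\lambda^{2m-1}h$ is almost decreasing if and only if there is $C$ such that $\|g_K\|_w\leqslant C\|g(T_K)\|_w$ in the same generality.
\end{enumerate}
When a condition fails, the corresponding bound already fails for the retard method on two-dimensional strictly convex problems. In case (ii), even $\|g_m\|_w/\|g_0\|_w$ is then unbounded.
\end{theorem}
\begin{proof}
Let $q$ denote $h$ in case (i) and $\lambda^{2m-1}h$ in case (ii). If $q$ is almost decreasing, put $\tilde q(\lambda)=\inf_{(0,\lambda]}q$ and $\tilde w=w\tilde q/q$. Then $\tilde q$ is nonincreasing and $\tilde w\leqslant w\leqslant\Omega\tilde w$. Theorems \ref{best} and \ref{last}, applied to $\tilde w$, give the bounds.

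For the converses, note that $q$ satisfies the doubling condition. So it is enough to bound $q(\lambda_2)/q(\lambda_1)$ when $\kappa=\lambda_2/\lambda_1$ exceeds some fixed number. Let $A=\mathrm{diag}\{\lambda_1,\lambda_2\}$.

In case (i), take $\psi(\lambda_i)(g_0^{(i)})^2=1$ for $i=1,2$. As in the examples of \cite{huang,lisun,lihuang}, the retard method then has $\alpha_k\equiv2/(\lambda_1+\lambda_2)$, and both components shrink by the factor $\vartheta=(\kappa-1)/(\kappa+1)$ at each step. Since $\lambda_2T_K\geqslant K$, the assumed bound gives
\[
\vartheta^{2K}h(\lambda_2)\leqslant C^2\big(h(\lambda_1)+e^{-2cK}h(\lambda_2)\big).
\]
Fix $K$ with $C^2e^{-2cK}\leqslant1/4$. For all large $\kappa$ we have $\vartheta^{2K}\geqslant1/2$, and therefore $h(\lambda_2)\leqslant4C^2h(\lambda_1)$.

In case (ii), assume only that $\|g_m\|_w\leqslant C\|g_0\|_w$. The steps in Example 1 are the first $m$ steps of the retard method. Once $(\kappa/4)^{2m}\geqslant2C^2$, \eqref{ex} gives $\kappa^{2m-1}h(\lambda_2)\leqslant2\cdot16^mC^2h(\lambda_1)$. \qed
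\end{proof}

In infinite dimension, the threshold for the error decides whether the iterates converge at all.

\begin{theorem}\label{conv}
Let $\rho\geqslant0$.
\begin{enumerate}
\item[(i)] If $\rho\geqslant2m-3$, Property B$(\lambda^\rho,m)$ holds and $T_K\to\infty$, then $\|x_k-x^*\|\to0$ on every problem \eqref{prob}. The BB2 method, with any $\alpha_0>0$, terminates or converges in norm to $x^*$ on every problem \eqref{prob}.
\item[(ii)] If $\rho<2m-3$, there are a problem \eqref{prob} on $\ell^2$ with compact $A$, a starting point and stepsizes $\alpha_k\geqslant1/L$ with Property B$(\lambda^\rho,m)$ such that $\sup_k\|x_k\|=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $w=\lambda^{-2}$. The measure $\mu_0$ is finite and carried by $(0,L]$, so the right side of \eqref{last1} tends to zero by dominated convergence.

For BB2 we have $\rho=1$, $m=2$ and $\alpha_k\geqslant1/L$ for $k\geqslant1$. Only step $0$ may violate \eqref{B}. Put $v(0)=0$ and leave the factor $\Phi(\alpha_0\lambda)$ unreplaced in the proof of \eqref{last1}. This gives
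\[
\|e_K\|^2\leqslant\int\Phi(\alpha_0\lambda)e^{-\gamma(T_K-\alpha_0)\lambda}d\mu_0\to0 .
\]

(ii) In Example 1 with $w=\lambda^{-2}$ and $\psi=\lambda^\rho$, we have
\[
\|e_m\|^2/\|e_0\|^2\geqslant(\kappa/4)^{2m}/(1+\kappa^{\rho+3}).
\]
Choose $\kappa_i\geqslant16$ so that this bound is at least $4^i$. Let $b=0$ and let $A$ be diagonal, with pairs of eigenvalues $s_i$ and $\kappa_is_i$ for $i\geqslant1$. The $i$-th block of stepsizes consists of $m$ copies of $1/(2s_i)$, followed by $1/(\kappa_is_i)$ and $1/s_i$. It annihilates the $i$-th pair of components.

Take $s_1=L/\kappa_1$. Then choose $\kappa_{i+1}s_{i+1}<s_i$ so small that the first $i$ blocks multiply the squared components of pair $i+1$ by factors in $[1/2,1]$. Choose $x_0$ so that, when block $i$ begins, pair $i$ is a multiple of the starting vector of Example 1 and has squared error $2^{-i}$. Then $\|x_0\|^2\leqslant2$.

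When block $i$ begins, the earlier pairs vanish and the later ones have eigenvalues below $s_i$. So the quotient in \eqref{B} is at least $1/(2s_i)$, and the first $m$ steps of the block are admissible. Each of the last two is the reciprocal of the largest eigenvalue still present, so it satisfies \eqref{B} with $v(k)=k$. After the first $m$ steps of block $i$ we have $\|x_k\|^2\geqslant2^i$. \qed
\end{proof}

Part (ii) uses the freedom to shorten steps. Our last theorem shows that the BB1 method diverges without this freedom.

\begin{theorem}\label{bb1}
There are a compact diagonal operator $A$ on $\ell^2$ with positive eigenvalues and a point $x_0\in\ell^2$ such that, for $b=0$, the BB1 method with $\alpha_0=\alpha_0^{SD}$ generates unbounded sequences $\{\|x_k\|\}$, $\{\|g_k\|\}$ and $\{f(x_k)\}$.
\end{theorem}
\begin{proof}
The method will remove one small eigenvalue every five steps, while the component of the eigenvalue $1$ rebounds to unbounded heights.

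\emph{Step 1: the data.} We fix a large $R$ and then a small $\varepsilon_0>0$ below. For $i\geqslant1$ put
\[
(\varepsilon_i,\sigma_i)=\begin{cases}(\varepsilon_{i-1}^4,\ \varepsilon_{i-1}),&i\text{ odd},\\[2pt]
(\varepsilon_{i-1}^{9/8},\ \varepsilon_{i-1}^{3/4}),&i\text{ even},\end{cases}
\qquad\omega_i=\frac{\varepsilon_{i-1}^9}{\sigma_i^2\varepsilon_i}.
\]
Let $A=\mathrm{diag}\{1,\varepsilon_1,\varepsilon_2,\dots\}$, with coordinates numbered from $0$. For a sequence $\theta=(\theta_i)_{i\geqslant1}$ in $[-R,R]$, define
\[
a_1=1,\qquad a_{i+1}=e^{\theta_i}\omega_ia_i,\qquad g_0=(\sqrt{\varepsilon_0},\sqrt{a_1},\sqrt{a_2},\dots).
\]
Write $d_n=\varepsilon_{2n}$. Then $d_{n+1}=d_n^{9/2}$, $\omega_{2n+1}=d_n^3$, $\omega_{2n+2}=d_n^{51/2}$ and $\prod_{l<n}d_l=(d_n/d_0)^{2/7}$. Thus, as $n\to\infty$ and uniformly in $\theta$,
\[
a_{2n+1}=e^{O(n)}d_n^{57/7},\qquad a_{2n+2}=e^{O(n)}d_n^{78/7}.
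\]
It follows that
\begin{equation}\label{sizes}
\frac{a_{2n+1}}{\varepsilon_{2n+1}^2}=e^{O(n)}d_n^{1/7},\quad
\frac{a_{2n+2}}{\varepsilon_{2n+2}^2}=e^{O(n)}d_n^{15/7},\quad
\frac{a_{2n+2}}{\varepsilon_{2n+1}^3}=e^{O(n)}d_n^{-6/7}.
\end{equation}
Since $d_n$ decays doubly exponentially, the first two relations show that $x_0=A^{-1}g_0\in\ell^2$.

\emph{Step 2: the choice of $\theta$.} Let $\beta_k=1/\alpha_k$. The method never terminates, because $g_0$ involves infinitely many distinct eigenvalues. The map $\theta\mapsto g_0\in\ell^2$ is continuous for the product topology, and hence so is each $\beta_k$. Let $\Pi$ be the projection of $\mathbb R$ onto $[-R,R]$. By the Schauder--Tychonoff theorem, every continuous map of $[-R,R]^{\mathbb N}$ into itself has a fixed point. We may therefore fix $\theta$ with
\begin{equation}\label{fix}
\theta_i=\Pi(\theta_i+\beta_{5i+1}-\varepsilon_i),\qquad i\geqslant1 .
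\end{equation}

\emph{Step 3: the induction.} Put $p_k=(g_k^{(0)})^2$, so that $p_{k+1}=p_k(1-\beta_k)^2/\beta_k^2$. We claim that for every $i\geqslant1$ and $k=5i-3$,
\begin{enumerate}
\item[(a)] $g_k^{(j)}=0$ for $1\leqslant j<i$, and $\beta_l\geqslant\varepsilon_{i-1}/2$ for $l<k$;
\item[(b)] $1/2\leqslant p_k\varepsilon_{i-1}^3/a_i\leqslant2$;
\item[(c)] $(1-\beta_k)/\sigma_i$ lies in $[1/2,2]$ if $i$ is odd, and in $[1/c_*,c_*]$ if $i$ is even,
\end{enumerate}
where $c_*$ is an absolute constant.

We write $X\sim Y$ if $X/Y\to1$ as $\varepsilon_0\to0$ for fixed $R$, uniformly in all indices and in $\theta$. The symbol $o(\cdot)$ is used in the same sense. We write $X\asymp Y$ if $X/Y$ lies between two positive constants that do not depend on $i$, $R$ or $\varepsilon_0$, once $\varepsilon_0$ is small enough in terms of $R$. For odd $i$ these constants are absolute, and for even $i$ they depend only on $c_*$.

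Two facts are used throughout. First, $\sum_{j>i}a_j\sim a_{i+1}=o(a_i)$. Second, if $k'\leqslant5i$ and $\beta_l\geqslant\varepsilon_{i-1}/2$ for $l<k'$, then $(g_{k'}^{(j)})^2\sim a_j$ for all $j\geqslant i$. Indeed, in that case $\varepsilon_jT_{k'}\leqslant10i\,\varepsilon_{i-1}^{1/8}=o(1)$.

For $i=1$ we have $\beta_0=\beta_1\sim\varepsilon_0$. Hence $p_1\sim\varepsilon_0^{-1}$, $p_2\sim\varepsilon_0^{-3}$ and $1-\beta_2\sim\varepsilon_0$, which proves the claim.

Assume the claim for $i$, and abbreviate $\delta=\varepsilon_{i-1}$, $\varepsilon=\varepsilon_i$, $\sigma=\sigma_i$. Note that $\delta\leqslant\sigma\leqslant\delta^{3/4}$ and $\sigma^2\delta^3=o(\varepsilon)$. Since $\beta_{l+1}$ is the Rayleigh quotient of $g_l$, (a) gives for $l\geqslant k$
\begin{align}
(1-\beta_{l+1})\|g_l\|^2&=\sum_{j\geqslant i}(1-\varepsilon_j)(g_l^{(j)})^2,\label{top}\\
(\beta_{l+1}-\varepsilon)\|g_l\|^2&=(1-\varepsilon)p_l-\sum_{j>i}(\varepsilon-\varepsilon_j)(g_l^{(j)})^2.\label{bottom}
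\end{align}
Starting from (b) and (c), and using \eqref{top} for $l=k,k+1$, we find in turn
\begin{align*}
p_{k+1}&\asymp\sigma^2\delta^{-3}a_i,&1-\beta_{k+1}&\asymp\delta^3,\\
p_{k+2}&\asymp\sigma^2\delta^3a_i,&1-\beta_{k+2}&\asymp\sigma^{-2}\delta^3,\\
p_{k+3}&\asymp\sigma^{-2}\delta^9a_i.&&
\end{align*}
For $l=k+2$ and $l=k+3$ we have $\|g_l\|^2\sim a_i$, and the sum in \eqref{bottom} is
\[
\sum_{j>i}(\varepsilon-\varepsilon_j)(g_l^{(j)})^2\sim\varepsilon a_{i+1}=e^{\theta_i}\sigma^{-2}\delta^9a_i .
\]

For $l=k+2$, this sum is $o(p_{k+2})$, because $\sigma^{-4}\delta^6\leqslant\delta^2$. Hence
\begin{equation}\label{near}
\beta_{k+3}-\varepsilon\asymp\sigma^2\delta^3,\qquad\beta_{k+3}\sim\varepsilon .
\end{equation}

For $l=k+3$, the ratio of $(1-\varepsilon)p_l$ to the sum is $\asymp e^{-\theta_i}$. If $R$ is large enough, $\theta_i=R$ thus implies $\beta_{k+4}<\varepsilon$, and $\theta_i=-R$ implies $\beta_{k+4}>\varepsilon$. As $k+4=5i+1$, both contradict \eqref{fix}. So $|\theta_i|<R$, and \eqref{fix} gives
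\[
\beta_{k+4}=\varepsilon .
\]
Therefore $g_{k+5}^{(i)}=0$, and \eqref{bottom} yields $p_{k+3}\sim\varepsilon a_{i+1}$. It follows that $p_{k+4}\sim a_{i+1}/\varepsilon$ and $p_{k+5}\sim a_{i+1}/\varepsilon^3$. This proves (a) and (b) for $i+1$.

By \eqref{near},
\[
\chi:=\frac{(g_{k+4}^{(i)})^2}{p_{k+4}}\sim\frac{(\beta_{k+3}-\varepsilon)^2a_i}{p_{k+3}}\asymp\sigma^6\delta^{-3}=o(1).
\]
So \eqref{top} gives $1-\beta_{k+5}\sim\chi+\varepsilon$. If $i$ is odd, then $\chi\asymp\delta^3=\sigma_{i+1}$ with absolute constants, and $\varepsilon=o(\delta^3)$. This gives (c) for $i+1$ and determines $c_*$. If $i$ is even, then $\chi\asymp\delta^{3/2}=o(\varepsilon)$ and $\varepsilon=\sigma_{i+1}$, so (c) holds again. The constants are chosen in the order $c_*$, $R$, $\varepsilon_0$, and none depends on $i$. The claim is proved.

By (b) with $i=2n+2$ and the third relation in \eqref{sizes}, $p_k$ is unbounded. Since $\|x_k\|^2$, $\|g_k\|^2$ and $2f(x_k)$ are all at least $p_k$, the theorem follows. \qed
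\end{proof}

\begin{remark}
Theorem \ref{best} applies to this run and gives $\liminf_k\|x_k-x^*\|=0$. The BB1 iterates thus come arbitrarily close to the minimizer and also move arbitrarily far from it. In particular, the minimum over $k$ cannot be dropped from Corollary \ref{rates}(i), even on one fixed problem.
\end{remark}

\section{Some discussions}\label{disc}
We have compared gradient methods having Property B with the gradient flow, with constants that involve neither the dimension nor the spectrum. Under a doubling condition, we have also determined the norms in which such a comparison holds, both for the best and for the last iterate.

This gives one answer to the question of Li and Huang \cite{lihuang} about gradient norms and objective values. These quantities obey bounds that the componentwise estimates do not give. When $\lambda_1>0$, Corollary \ref{rates}(iii) has the factor $e^{-\lambda_1T_K}$, in which the mean stepsize replaces the smallest admissible one. When $\lambda_1$ is tiny or zero, the sublinear bounds remain valid.

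The sum of the stepsizes is also the right clock from below. Since $1-z\geqslant e^{-2z}$ on $[0,1/2]$, every gradient method satisfies
\[
\min_{k\leqslant K}\|g_k\|_w^2\geqslant\int_{(0,\,1/(2\bar\alpha_K)]}e^{-4T_K\lambda}\,d\mu_0 .
\]
On this part of the spectrum, no gradient method is ahead of the flow at time $2T_K$.

The results also explain the role of $\psi$. For $\lambda_1>0$, the two BB methods have the same worst asymptotic factor \cite{yy1}, and Corollary \ref{rates} gives them the same best-iterate bounds. They differ in stability. If $\alpha_0\leqslant\alpha_0^{MG}$, then by \eqref{last1} the BB2 method never leaves the ball of radius $\|e_0\|$ about $x^*$. For BB1, Theorem \ref{nec} shows that no fixed multiple of this radius suffices, even in two dimensions, and Theorem \ref{bb1} turns this into divergence.

Some limits should be noted. We prove no lower bound on $T_K$ beyond $K/M_1$. So we do not improve the worst asymptotic factors of \cite{lihuang,yy1}, and we do not prove that any particular rule is accelerated. By Corollary \ref{rates}(iii), a bound $T_K\geqslant cK/\sqrt{\lambda_1L}$ would suffice for that. Our numerical constants have not been optimized, and we do not know whether the order $m^2$ in \eqref{last1} is best possible. Finally, all the arguments are spectral and apply only to quadratic functions.

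\end{document}
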